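# A stable critically loaded network on which adjusted fluid and diffusion models fail

Claude

*Autonomous unpublished manuscript*

## Abstract

Ko and Gautam adjust the fluid and diffusion models of many-server queues by averaging the rate functions over a base distribution. They use the Gaussian density and suggest other densities for multi-class queues. We establish limits to this approach with a symmetric two-station priority network that has $n$ servers per station and independent Poisson initial populations. Its ordinary fluid model is globally exponentially stable and is within $O(\sqrt n)$ of the true mean at all times.

Let $\gamma>1$ be the ratio of the two service rates. At exactly critical load, the Gaussian adjusted model is equally accurate in order if $\gamma<\gamma_c\approx3.70$. If $\gamma>\gamma_c$, its error is of order $n$ from time $C\log n$ onward, and this order of time is the earliest possible. For suitable large parameters, the scaled state stays arbitrarily close to a Gaussian in Wasserstein distance, yet the model predicts that about 22.6% of customers abandon when the true fraction tends to zero.

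Any other fixed continuous shape with finite variance also produces an error of order $n$ at some time, given a large enough $\gamma$ and a suitable $O(\sqrt n)$ shift of the initial state. With the exact base distribution the mean is exact, but for suitable parameters the predicted variance grows exponentially.

## 1 Introduction

This paper concerns the long-run accuracy of the adjusted fluid and diffusion models of Ko and Gautam [6]. Queues with many servers are usually analysed asymptotically, either in the regime of Halfin and Whitt [5] or through the strong approximations of Kurtz [8] and Mandelbaum, Massey and Reiman [9]. The latter reduce the mean and covariance to ordinary differential equations, but lose accuracy when the system lingers near critical loading.

Ko and Gautam replace each rate function by its average over a *base distribution* centred at the current mean. With the true distribution, the resulting fluid model is the exact mean. With a Gaussian, it is computable and performs very well on a queue with abandonments and retrials. The Gaussian version, also called the Gaussian variance approximation, has since been refined by a skewness term [10], extended to Jackson networks [12], and applied to rechargeable servers [3]. For multi-class queues, Ko and Gautam observe that the empirical density need not be close to Gaussian, and propose trying other densities.

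Less is known about when such closures can be trusted. Engblom and Pender [1] bound the error of a different, Poisson–Charlier, expansion. For monostable reaction networks, Grima [4] shows by a system-size expansion that the normal closure agrees with the rate equation in large systems and improves on it. The closest negative results that we know are numerical. Schnoerr, Sanguinetti and Grima [14] find that closures misbehave in small systems, and in large systems whose rate equation is bistable or oscillatory.

Our example is large and its fluid model has a single, globally attracting equilibrium. Customers visit one of two stations for 12 minutes on average and then the other for an hour. Second visits have priority, waiting customers abandon, and staffing equals the offered load. The ordinary fluid model is accurate to $O(\sqrt n)$ forever. The Gaussian adjusted model, started from the exact mean and covariance, moves away and stays wrong by order $n$.

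This matters because closures are meant for critical loading, and their long-run values are used for staffing [3]. The layout of the network is that of Kumar and Seidman [7] and Rybko and Stolyar [13], whose single-server versions without abandonment can be unstable. Here abandonment removes the instability from the network, and the approximation brings it back. For this network, with symmetric Poisson initial data, our contributions are the following.

1. At exactly critical load, we find the threshold $\gamma_c$ separating errors of order at most $\sqrt n$ from errors of order $n$ for the Gaussian model (Theorem 1).
2. We show that a nearly Gaussian true distribution does not prevent the failure (Theorem 2).
3. We show that no other fixed continuous shape works for all parameters (Theorem 3), and that even the exact base distribution can give an exponentially growing variance (Theorem 4).

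Section 2 defines the network. Section 3 recalls the adjusted models and gives the upper bounds against which our results should be read. Section 4 derives the adjusted equations for the network. Section 5 treats the Gaussian density and Section 6 treats other base distributions. Section 7 explains the mechanism and Section 8 concludes. The lemmas are proved in the Appendix.

## 2 Problem description

There are two stations $i=1,2$, each with $n$ servers, and we write $i'=3-i$. Customers arrive at station $i$ in a Poisson stream of rate $\lambda$ and require an exponential service of rate $\gamma>1$. They then move to station $i'$, require an exponential service of rate $1$, and leave. Second visits have preemptive priority. A waiting customer abandons at rate $\gamma$ on a first visit and at rate $1$ on a second. Equating service and abandonment rates is a standard way to compare with an infinite-server system [2].

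Let $u_i$ and $h_i$ count the first-visit and second-visit customers at station $i$, and let $y_i=u_i+h_i$. The number of waiting first-visit customers is
$$q_i=(y_i-n)^+-(h_i-n)^+ .$$
The state $X=(u_1,u_2,h_1,h_2)$ has these transitions.

| Event | Jump | Rate |
|---|---|---|
| arrival | $u_i+1$ | $\lambda$ |
| transfer | $u_i-1,\ h_{i'}+1$ | $\gamma(u_i-q_i)$ |
| first-visit abandonment | $u_i-1$ | $\gamma q_i$ |
| end of second visit | $h_i-1$ | $h_i$ |

Call the jumps $l_j$ and the rates $f_j$. With independent unit Poisson processes $\Pi_j$,
$$X(t)=X(0)+\sum_j l_j\,\Pi_j\Big(\int_0^t f_j(s,X(s))\,ds\Big),\tag{1}$$
which is the general form considered in [6].

Fix $\kappa\ge0$ and define $\lambda=\lambda_n$ by the square-root staffing relation
$$n=\lambda+r+\kappa\sqrt\lambda,\qquad r=\lambda/\gamma .\tag{2}$$
Thus $\kappa=0$ is exactly critical load. Put $x^*=(r,r,\lambda,\lambda)$. The coordinates of $X(0)$ are independent Poisson variables with means $(r,r,\lambda+K\sqrt\lambda,\lambda+K\sqrt\lambda)$, where $K\ge0$ is fixed.

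We ask how well the adjusted models estimate the mean and covariance of $X(t)$ as $n\to\infty$ with $\gamma,\kappa,K$ fixed. The positive constants $c,C$ may change from line to line. They never depend on $n$ or $t$.

## 3 Summary of the fluid and adjusted models

### 3.1 Adjusted models

Let $F=\sum_j l_jf_j$. The ordinary fluid model solves $\bar x'=F(t,\bar x)$ with $\bar x(0)=E[X(0)]$. The adjusted models [6, Proposition 3] use averaged rates $g_j$ and solve
$$z'=\sum_j l_jg_j,\qquad \Sigma'=A\Sigma+\Sigma A^{\mathsf T}+N,\qquad N=\sum_j l_jl_j^{\mathsf T}g_j .\tag{3}$$
Here $A$ is the gradient of $\sum_j l_jg_j$ in $z$, with $\Sigma$ held fixed. The initial state in [6] is deterministic. Ours is random, and we start (3) from its exact mean and covariance.

The only nonlinear terms in our rates are $(y_i-n)^+$ and $(h_i-n)^+$, so only one-dimensional marginals of the base distribution matter. A *shape* is a random variable $\xi$ with mean $0$, variance $1$ and a continuous distribution function. Write
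$$\Psi(a)=\Pr[\xi>a],\qquad \psi(a)=E[(\xi-a)^+].$$
Suppose $(z,\Sigma)$ assigns mean $\mu$ and standard deviation $\sigma$ to $y_i$ or $h_i$. The *model with shape $\xi$* replaces the corresponding nonlinear term by
$$E[(\mu+\sigma\xi-n)^+]=\sigma\,\psi\big((n-\mu)/\sigma\big).\tag{4}$$
A standard normal $\xi$ gives the Gaussian model of [6].

### 3.2 Upper bounds on the error

The first bound is a routine stability estimate. Recall that the logarithmic norm of a matrix $J$ is $\lim_{\varepsilon\downarrow0}(\|I+\varepsilon J\|-1)/\varepsilon$. It is convex in $J$. If it is at most $\alpha$ along $J(t)$, the transition matrix of $x'=J(t)x$ has norm at most $e^{\alpha(t-s)}$ [15].

**Proposition 1 (General upper bound).** *Consider processes (1), indexed by $n$, with fixed jumps and $L$-Lipschitz rates $f_j(t,\cdot)$. Suppose $|f_j(t,0)|$, $|E[X(0)]|$ and $\operatorname{tr}\operatorname{Cov}X(0)$ are at most $Ln$. Let $(z,\Sigma)$ solve (3) with $\Sigma\succeq0$ and $|g_j-f_j(t,z)|\le L\sqrt{\operatorname{tr}\Sigma}$. Suppose that, in some fixed norm, $A(t)$ and all Jacobians of $F(t,\cdot)$ have logarithmic norm at most $\alpha$. Then*
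$$|z(t)-E[X(t)]|\le C_t\sqrt n,\qquad \operatorname{tr}\Sigma(t)\le C_tn,$$
*where $C_t=Ce^{Ct}$ in general and $C_t=C$ if $\alpha<0$.*

*Proof.* We have $F(t,x)-F(t,y)=J(x-y)$ for some $J$ in the closed convex hull of the Jacobians. Hence $|\bar x(t)|\le C_tn$, and every solution of $x'=F(t,x)+\varepsilon(t)$ satisfies
$$|x(t)-\bar x(t)|\le Ce^{\alpha t}|x(0)-\bar x(0)|+C\int_0^te^{\alpha(t-s)}|\varepsilon(s)|\,ds .$$
Let $\beta=\sup_{s\le t}\operatorname{tr}\Sigma(s)$. The display gives $|z-\bar x|\le C_t\sqrt\beta$ on $[0,t]$. Variation of constants in (3) then gives $\beta\le C_t(n+\sqrt\beta)$, so $\beta\le C_tn$.

Let $\mathcal M$ be the martingale part of $X$ and put $Z(t)=\int_0^te^{-(t-s)}d\mathcal M(s)$. Then $(X-Z)'=F(t,X-Z)+O(|Z|)$. Let $\rho=\sup_{s\le t}\|X(s)-\bar x(s)\|_{L^2}$, which is finite because the rates grow at most linearly. Since $E|Z(s)|^2\le C_t(n+\rho)$ for $s\le t$, the display gives $\rho\le C_t\sqrt{n+\rho}$. Thus $\rho\le C_t\sqrt n$. ∎

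**Remark 1.** For our network and any shape, the hypotheses hold with some finite $\alpha$; positivity of $\Sigma$ is part of Lemma 1 below. So an error of order $n$ cannot occur before time $c\log n$.

The retrial queue of [6] is better behaved. Take constant positive service, retrial and abandonment rates, and let an abandoning customer leave with probability $p_0>0$. In the norm $|x_1|+(1+p_0)|x_2|$ one has $\alpha<0$, so the bounds of Proposition 1 are uniform in time for that queue.

We next show that our network itself is well behaved. Put $\sigma_0=\sqrt{1+1/\gamma}$.

**Proposition 2 (Stability of the network).**

*(a) Every solution of $x'=F(x)$ in $\mathbf R_+^4$ satisfies $|x(t)-x^*|\le C(1+t)e^{-t}|x(0)-x^*|$.*

*(b) $\sup_tE|X(t)-x^*|^2\le Cn$. Consequently $\sup_t|E[X(t)]-\bar x(t)|\le C\sqrt n$, and the expected abandonment rate is $O(\sqrt n)$.*

*(c) If $K=0$, then $X(t)$ can be coupled with a vector $X^\infty(t)$ of independent Poisson variables with mean $x^*$ so that, with $\zeta$ standard normal,*
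$$\limsup_{n\to\infty}\ \sup_t\ \lambda^{-1/2}E|X(t)-X^\infty(t)|\le2\gamma E[(\sigma_0\zeta-\kappa)^+].$$

*Proof.* Whenever a first-visit customer abandons station $i$, place a fictitious customer at station $i'$. It uses no server and leaves at rate $1$. Let $D_i$ count these customers, and put $H_i=h_i+D_i$ and $Y_i=u_i+H_i$.

Then $X^\infty=(u_1,u_2,H_1,H_2)$ is a pair of independent infinite-server tandem queues. At time $t$ its coordinates are independent Poisson variables [11], with $E[u_i]=r$ and $E[H_i]=\lambda+K\sqrt\lambda e^{-t}$. Moreover,
$$D_{i'}(t)=\gamma\int_0^te^{-(t-s)}q_i(s)\,ds+Z_{i'}(t),\qquad 0\le q_i\le(Y_i-n)^+,\tag{5}$$
where $Z_{i'}(t)$ has mean zero and variance $\int_0^te^{-2(t-s)}E[\gamma q_i+D_{i'}]\,ds$.

By (2), $\|(Y_i-n)^+\|_{L^2}\le C\sqrt n$. Therefore $E[Z_i^2]\le C\sqrt n$ and $\|D_i\|_{L^2}\le C\sqrt n$, which gives the moment bound in (b). For $K=0$ we have $E[D_{i'}]\le\gamma E[(Y_i-n)^+]$, and (c) follows from the central limit theorem.

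For (a), use the same decomposition without noise. The vector $(u,H)$ solves a linear equation with equilibrium $x^*$ and eigenvalues $-\gamma$ and $-1$. Hence its distance from $x^*$, and also $q_i(s)$, are at most $Ce^{-s}|x(0)-x^*|$. Insert this in (5). The remaining claims of (b) follow at once. ∎

## 4 Adjusted models for the network

We consider solutions of (3) that are invariant under exchanging the stations. For the Gaussian shape the solution is unique, and hence symmetric. For a general shape the right side is continuous where $\Sigma\succ0$, so symmetric solutions exist. Our statements apply to each of them.

In such a solution $u_i$ has mean and variance $r$ at all times. Let $m$ be the common mean of the $h_i$, and define the deficit and the spare capacity by
$$d=\lambda-m,\qquad \ell=n-r-m=d+\kappa\sqrt\lambda .$$
Let $\sigma$ and $\sigma_h$ be the standard deviations assigned to $y_i$ and $h_i$. By (4), $q_i$ is replaced by $q$ below, whose derivatives in $u_i$ and $h_i$ are $\theta$ and $p$:
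$$q=\sigma\psi\Big(\frac\ell\sigma\Big)-\sigma_h\psi\Big(\frac{\ell+r}{\sigma_h}\Big),\qquad \theta=\Psi\Big(\frac\ell\sigma\Big),\qquad p=\theta-\Psi\Big(\frac{\ell+r}{\sigma_h}\Big).\tag{6}$$

Use the coordinates $(u_1\pm u_2)/\sqrt2$ and $(h_1\pm h_2)/\sqrt2$, and put $\tau=\lambda-\gamma q$. The matrices in (3) split into the blocks
$$A_\pm=\begin{pmatrix}-\gamma&0\\ \pm\gamma(1-\theta)&-1\mp\gamma p\end{pmatrix},\quad N_\pm=\begin{pmatrix}2\lambda&\mp\tau\\ \mp\tau&\tau+m\end{pmatrix},\quad \Sigma_\pm=\begin{pmatrix}r&\mp b_\pm\\ \mp b_\pm&v_\pm\end{pmatrix}.\tag{7}$$
Thus $\sigma_h^2=(v_++v_-)/2$ and $\sigma^2=\sigma_h^2+r+b_--b_+$, and (3) becomes
$$\begin{aligned}d'&=-d+\gamma q,\\ b_\pm'&=-(1+\gamma\pm\gamma p)b_\pm+\lambda\theta-\gamma q,\\ v_\pm'&=-2(1\pm\gamma p)v_\pm-2\gamma(1-\theta)b_\pm+2\lambda-\gamma q-d .\end{aligned}\tag{8}$$

The matrix $A_-$ is triangular and $\Sigma_-(0)$ is diagonal. So if $N_-\succeq\nu I$ with $\nu\ge0$, variation of constants gives
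$$v_-(t)\ge v_-(0)\,e^{2\int_0^t(\gamma p-1)}+\nu\int_0^te^{2\int_s^t(\gamma p-1)}\,ds .\tag{9}$$

Once $v_-$ is much larger than $n$, the system is essentially planar. Define
$$S=\sqrt{v_-/2},\quad a=\frac\ell S,\quad w=\frac rS,\quad P=\Psi(a)-\Psi(a+w),\quad Q=\int_a^{a+w}\Psi(x)\,dx .$$

**Lemma 1.** *Fix $\gamma,\kappa$ and a shape. For each $K$ and all large $n$, every symmetric solution exists for all time with $\Sigma\succ0$ and $d\ge-K\sqrt\lambda-\gamma\sqrt r$. With constants independent of $K$,*
$$N_\pm\succeq cnI,\qquad v_+\le Cn,\qquad |\sigma-S|+|\sigma_h-S|+|q-SQ|\le C\sqrt n .$$
*For every $\delta>0$ there is an $M$, independent of $K$, such that whenever $S\ge M\sqrt n$,*
$$|S'-(\gamma P-1)S|\le\delta S,\qquad |\ell'+\ell-\gamma SQ|\le\delta S,\tag{10}$$
*and hence*
$$|a'-\gamma(Q-aP)|\le\delta(1+|a|).\tag{11}$$

## 5 Adjusted models with Gaussian density

In this section $\xi$ is standard normal, with density $\phi$ and tail $\Psi=\bar\Phi$. The Mills ratio $R=\bar\Phi/\phi$ is decreasing, with $R(a)<1/a$ for $a>0$. Let $\chi=\psi/\bar\Phi$.

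Both $Q/P$ and $\chi(a)$ are $\phi$-weighted averages of $R$, over $[a,a+w]$ and $[a,\infty)$ respectively. Therefore $\chi$ is decreasing and
$$\chi(a)\le Q/P\le R(a).\tag{12}$$
Also $\chi(0)=\sqrt{2/\pi}<1$. Let $a_*\approx0.612$ be the fixed point of $\chi$, and $a_\infty\approx0.752$ that of $R$. Define
$$\gamma_c=1/\bar\Phi(a_*)\approx3.70 .$$

We need two lemmas. The first says that a moderately large variance becomes macroscopic and stays so.

**Lemma 2.** *Let $\gamma>\gamma_c$, $K=0$ and $\bar a\ge1$. There are $M,c,C$ with the following property for large $n$. If $S(t_0)\ge M\sqrt n$ and $a(t_0)\le\bar a$, then for all $t\ge t_0+C\log n$,*
$$cn\le S(t)\le\lambda/2,\qquad -1\le a(t)\le\bar a,\qquad d(t)\ge cn .$$

The second describes bounded time intervals. When working with the limit system (13), we reuse the letters $d,b_\pm,v_\pm,\sigma$ for the scaled limits.

**Lemma 3.** *Let $K=0$. As $n\to\infty$, $(d/\sqrt\lambda,\ b_\pm/\lambda,\ v_\pm/\lambda)$ converges uniformly on bounded intervals to the solution of*
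$$\begin{aligned}d'&=-d+k\sigma\chi(x),\\ b_\pm'&=-(1+\gamma\pm k)b_\pm+k/\gamma,\\ v_\pm'&=-2(1\pm k)v_\pm+2-2(\gamma-k)b_\pm,\end{aligned}\tag{13}$$
*with $d(0)=b_\pm(0)=0$ and $v_\pm(0)=1$, where*
$$\sigma^2=\frac{v_++v_-}2+\frac1\gamma+b_--b_+,\qquad x=\frac{\kappa+d}\sigma,\qquad k=\gamma\bar\Phi(x).$$
*This solution has $d\ge0$ and $v_\pm>0$, and it satisfies*
$$k\le\frac\gamma2,\qquad 0\le b_+\le b_-\le\frac1{\gamma+2},\qquad v_+\le1,\qquad v_-'\ge2(k-1)v_- .\tag{14}$$

**Theorem 1 (Threshold for the Gaussian model).** *Let $\kappa=K=0$ and let $n$ be large.*

*(a) If $1<\gamma<\gamma_c$, then $|z(t)-E[X(t)]|\le C\sqrt n$ and $\operatorname{tr}\Sigma(t)\le Cn$ for all $t\ge0$.*

*(b) If $\gamma>\gamma_c$, then $E[h_i(t)]-m(t)\ge cn$ and $\sigma_h(t)^2\ge cn^2$ for all $t\ge C\log n$.*

*Proof.* (a) Choose $a_0\in(0,a_*)$ with $\gamma\bar\Phi(a_0)<1$. Put $L=1/(\chi(a_0)-a_0)>0$ and
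$$V=S+L(a_0S-\ell)^+ .$$
Suppose $S\ge M\sqrt n$, with $M$ from Lemma 1. If $a\ge a_0$, then $V=S$, and (10) gives $S'\le(\gamma\bar\Phi(a_0)-1+\delta)S$. If $a\le a_0$, then $Q-a_0P\ge P/L$ by (12), so
$$\big(S+L(a_0S-\ell)\big)'\le-V+\gamma SP-L\gamma S(Q-a_0P)+(1+2L)\delta S\le-V+(1+2L)\delta S .$$
For small $\delta$, therefore, $V$ decreases whenever $S\ge M\sqrt n$.

Since $\ell\ge-\gamma\sqrt r$, we have $V\le C\sqrt n$ whenever $S\le M\sqrt n$. Thus $S\le V\le C\sqrt n$ at all times. It follows that $q\le\sigma+\ell^-\le C\sqrt n$, and then $|d|\le C\sqrt n$ by (8). Lemma 1 and Proposition 2 finish the proof.

(b) We first show that $v_-\to\infty$ in (13). Put $B=\gamma b_-$ and $J=1-v_+-B$. Then $J(0)=0$ and
$$J'=-2(1+k)J+\big[k+(\gamma-1-3k)B\big]+2(\gamma-k)b_+ .$$
The bracket is affine in $k$. It is nonnegative at $k=0$, and also at $k=\gamma/2$ because $B\le\gamma/(\gamma+2)$. Hence $J\ge0$ at all times.

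Differentiating $\sigma^2$ gives
$$(\sigma^2)'=2(k-1)\sigma^2+2J+b_-+(4k-1)b_+-2(k-1)(v_++1/\gamma).$$
By (14), $v_++1/\gamma\le2\sigma^2$. So whenever $k\ge1$ we have $(\log\sigma)'\ge-(k-1)$, and $x=d/\sigma$ satisfies
$$x'\le k\chi(x)-(2-k)x .\tag{15}$$

Let $x_1$ solve $\gamma\bar\Phi(x_1)=1$. Since $\gamma>\gamma_c$, we have $x_1>a_*$, so the right side of (15) is negative at $x_1$. By continuity it is negative at some $x_0\in(0,x_1)$. As $x(0)=0$, we conclude that $x\le x_0$ forever. Then $k\ge\gamma\bar\Phi(x_0)>1$, and $v_-\to\infty$ by (14).

The other terms of $\sigma^2$ are bounded, so $\limsup_{t\to\infty}d/\sqrt{v_-/2}\le x_0$. By Lemma 3, there is a fixed $t_0$ at which the hypotheses of Lemma 2 hold for all large $n$, with $\bar a=x_0+1$. The claim follows from that lemma, because $E[h_i(t)]=\lambda+O(\sqrt n)$ and $\sigma_h\ge S$. ∎

The Gaussian density is justified in [6] by its closeness to the true distribution. To test that reasoning, we add safety staffing and take
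$$\gamma=\sqrt\kappa/\bar\Phi(\kappa),\qquad K=0 .\tag{16}$$
As $\kappa\to\infty$, the usual normal tail estimates give, for each fixed real $y$,
$$\gamma\bar\Phi(\kappa+y/\kappa)\sim e^{-y}\sqrt\kappa,\qquad \gamma\psi(\kappa-1/\kappa)=O(\kappa^{-1/2}).\tag{17}$$

**Theorem 2 (Failure with a nearly Gaussian state).** *Let $\varepsilon>0$. Fix a sufficiently large $\kappa$ and assume (16). Then the following hold for all large $n$.*

*(a) For all $t\ge0$, we have $|E[X(t)]-\bar x(t)|\le\varepsilon\sqrt n$. The law of $(X(t)-x^*)/\sqrt\lambda$ is within Wasserstein-1 distance $\varepsilon$ of the centred Gaussian law with covariance $\operatorname{diag}(1/\gamma,1/\gamma,1,1)$.*

*(b) For all $t\ge C\log n$, the relative deficit $d/\lambda$ and the predicted abandonment fraction $\gamma q/\lambda$ are both within $\varepsilon$ of $\bar\Phi(a_\infty)\approx0.226$. Moreover $\sigma_h/\lambda$ is within $\varepsilon$ of $\phi(a_\infty)\approx0.301$.*

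By Proposition 2, the true values of the three quantities in (b) are $O(n^{-1/2})$.

*Proof.* (a) Here $\bar x\equiv x^*$. For large $\kappa$ we have $\kappa/\sigma_0\ge\kappa-1/\kappa$. The bound $2\gamma\sigma_0\psi(\kappa/\sigma_0)$ in Proposition 2(c) is therefore $O(\kappa^{-1/2})$ by (17). Now apply the central limit theorem to $X^\infty(t)$, whose law does not depend on $t$.

(b) *Step 1: growth in the limit system.* In (13), $k(0)\ge\sqrt\kappa$. Let $T$ be the first time at which $k=2$, and put $s=\sqrt{v_-}$. On $[0,T)$, (14) gives $s'\ge ks/2\ge s$ and $s/\sqrt2\le\sigma\le2s$. Hence
$$d'\le4\chi(x)s',\qquad d\le4(s-1).$$
When $s\ge3$, this yields $x\le\sqrt2\kappa/3+4\sqrt2\le\kappa$, so $k\ge\sqrt\kappa\ge3$.

Consider the initial interval on which $s\le3$. There $x\ge\kappa/6$, so $\chi(x)\le6/\kappa$ and $d\le48/\kappa$. Also $k/\gamma\le\bar\Phi(\kappa/6)\le\kappa^{-2}/2$, so (13) gives $\gamma b_\pm\le\kappa^{-2}$. With $\rho=1-\kappa^{-2}$,
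$$(v_+v_-)'\ge-4v_+v_-+2\rho(v_++v_-)\ge4\sqrt{v_+v_-}\,\big(\rho-\sqrt{v_+v_-}\big).$$
Thus $\sigma^2\ge\sqrt{v_+v_-}\ge\rho$, and $x\le(\kappa+48/\kappa)/\sqrt\rho\le\kappa+49/\kappa$. By (17), $k\ge3$ here as well when $\kappa$ is large.

Therefore $T=\infty$, $s\to\infty$, and $\limsup(\kappa+d)/\sqrt{v_-/2}\le4\sqrt2<6$. By Lemma 3, Lemma 2 applies with $\bar a=6$.

*Step 2: the limiting values.* We return to (8). After time $C\log n$ we have $cn\le S\le\lambda/2$ and $a\in[-1,6]$. For large $n$, (10) and (11) then hold with $\delta=1/\gamma$.

On this range $\gamma P\ge\phi(7)\min(\lambda/S,\gamma)$. For large $\gamma$, this is at least $2$ whenever $S/\lambda\le c_0:=\phi(7)/2$. So after a further bounded time, $\hat S=S/\lambda$ stays in $[c_0,1/2]$, and $w\le1/(c_0\gamma)$. With absolute implied constants,
$$\gamma\hat SP=\phi(a)+O(1/\gamma),\qquad \gamma\hat SQ=\bar\Phi(a)+O(1/\gamma).$$
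Equations (10) and (11) become
$$\hat S'=-\hat S+\phi(a)+O(1/\gamma),\qquad \hat S\,a'=\phi(a)\big(R(a)-a\big)+O(1/\gamma).$$

The function $R(a)-a$ is strictly decreasing and vanishes at $a_\infty$. If $\gamma$ is large, $a$ therefore enters any prescribed neighbourhood of $a_\infty$ in bounded time and remains there. The first equation then brings $\hat S$ close to $\phi(a_\infty)$. Finally,
$$d/\lambda=a\hat S+o(1),\qquad \gamma q/\lambda=\gamma\hat SQ+o(1),\qquad \sigma_h/\lambda=\hat S+o(1),$$
and $a_\infty\phi(a_\infty)=\bar\Phi(a_\infty)$. ∎

## 6 Adjusted models with other base distributions

We turn to the proposal of replacing the Gaussian density. The construction in [6] assumes that base distributions have finite variance. For a fixed continuous shape, that assumption is already enough to produce the failure.

**Theorem 3 (Arbitrary fixed shape).** *For every shape $\xi$ there is $\gamma_\xi<\infty$ with the following property. Let $\gamma>\gamma_\xi$ and $\kappa=0$, and fix a sufficiently large $K$. For all large $n$, every symmetric solution of the model with shape $\xi$ has a time $t\le C\log n$ at which*
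$$E[h_i(t)]-m(t)\ge cn\qquad\text{and}\qquad\sigma_h(t)^2\ge cn^2 .$$

*Proof.* The function $a\psi(a)$ is positive for small $a>0$. It tends to $0$ at infinity, since it is at most $E[\xi^2\mathbf 1_{\xi>a}]$. Its derivative is therefore negative at some $a_0>0$, that is,
$$\psi(a_0)<a_0\Psi(a_0).$$
Set $\gamma_\xi=1/\Psi(a_0)$.

*Step 1: a region of exponential growth.* For large $n$, Lemma 1 gives $\ell+r\ge r/2$. By Chebyshev's inequality, $\Psi(a+w)\le(2S/r)^2$. Also $Q\le\psi(a)$. By (10) and (11), there are $\alpha,c_1>0$ and $M\ge1$, independent of $K$, such that in the region
$$M\sqrt n\le S\le c_1n,\qquad a\le a_0,$$
we have $w\ge1$ and $\alpha\le(\log S)'\le\gamma$, with $a'<0$ when $a=a_0$. A solution entering the region at $S=M\sqrt n$ thus stays in it until $S=c_1n$. This takes a time between $1$ and $C\log n$.

*Step 2: entry.* Let $N_-\succeq c_2nI$ as in Lemma 1, and put $T=3M^2/c_2$. We have $S(0)<M\sqrt n$. Suppose $S\le M\sqrt n$ on $[0,t]$, with $t\le T$. Then $\sigma,\sigma_h\le C\sqrt n$ and $q\le\ell^-+\sigma$. While $\ell\le0$, (8) gives $\ell'\le-(1+\gamma)\ell+C\sqrt n$, and hence
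$$\ell\le-K\sqrt\lambda\,e^{-(1+\gamma)T}+C\sqrt n .$$
Here $C$ and $T$ do not depend on $K$. For large $K$, then, $\ell<0$ on $[0,t]$, and $\theta=\Psi(\ell/\sigma)$ is as close to $1$ as we wish.

Since $\theta-p\le(2\sigma_h/r)^2\to0$, we obtain $\gamma p\ge1$ on $[0,t]$. By (9), $2M^2n\ge v_-(t)\ge c_2nt$, which forces $t<T$. So $S$ reaches $M\sqrt n$ before time $T$, with $a<0$.

*Step 3: the mean.* Let $t_1\le C\log n$ be the time at which $S$ reaches $c_1n$. On $[t_1-1,t_1]$ we have $S\ge c_1e^{-\gamma}n$ and $Q\ge\int_{a_0}^{a_0+1}\Psi>0$. Lemma 1 gives $q\ge cn$ there, and (8) gives $d(t_1)\ge cn$. Proposition 2 completes the proof. ∎

One may still hope to use the true distribution. The *exact base distribution* of [6, Section 4] gives
$$g_j(t,x)=E\big[f_j\big(x+X(t)-E[X(t)]\big)\big].$$
Then $z(t)=E[X(t)]$, and $\Sigma$ solves the linear equation in (3) with $A(t)=E[\partial F(X(t))]$. Because $X(t)$ is integer valued, we must assign a derivative to $x^+$ at $0$. Any fixed value in $[0,1]$ is allowed.

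**Theorem 4 (Exact base distribution).** *Fix a sufficiently large $\kappa$ and assume (16). For all large $n$, the adjusted diffusion model with the exact base distribution satisfies*
$$\sigma_h(t)^2\ge\tfrac12\lambda e^{2t}\qquad\text{for all }t\ge0,$$
*although $\sup_t\operatorname{Var}[h_i(t)]\le Cn$.*

*Proof.* By symmetry, the block form (7) still holds. Now $N_\pm\succeq0$ because the true rates are nonnegative, and
$$p(t)\ge\Pr[y_1(t)>n]-\Pr[h_1(t)\ge n].$$
By (9), it suffices to prove that $\gamma p(t)\ge2$ for all $t$.

We use the coupling in Proposition 2. The process $X^\infty$ is stationary, and all limits in $n$ below are uniform in $t$. First, $\Pr[h_1\ge n]\le\Pr[H_1\ge n]\to0$. Put $\Delta=\sqrt\lambda/\kappa$. By (2) and (5), $D_1(t)\le I_H+I_u+Z_1(t)$, where
$$I_H=\gamma\int_0^te^{-(t-s)}\big(H_2(s)-\lambda-\kappa\sqrt\lambda+\Delta\big)^+ds,\qquad I_u=\gamma\int_0^te^{-(t-s)}\big(u_2(s)-r-\Delta\big)^+ds .$$

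In the infinite-server network, the customers with their visit lengths form a Poisson point process. The variable $I_H$ depends only on customers who have begun a second visit at station 2 by time $t$. None of them is counted in $Y_1(t)$, so $I_H$ and $Y_1(t)$ are independent. Since $y_1=Y_1-D_1$,
$$\Pr[y_1>n]\ge\Pr[Y_1>n+3\Delta]\,\Pr[I_H\le\Delta]-\Pr[I_u>\Delta]-\Pr[Z_1>\Delta].$$

As $n\to\infty$, the first factor tends to $\bar\Phi((\kappa+3/\kappa)/\sigma_0)\ge\bar\Phi(\kappa+3/\kappa)$. The last term tends to zero because $E[Z_1^2]\le C\sqrt n$. By Markov's inequality,
$$\Pr[I_u>\Delta]\le\gamma E[(u_2-r)^6]/\Delta^6\to15\kappa^6/\gamma^2 .$$

To bound $I_H$, let $L=\lceil\log\kappa\rceil$. The part of the integral with $s<t-L$ has mean at most $\gamma e^{-L}\sqrt\lambda\,(\psi(\kappa-1/\kappa)+o(1))$, where $\psi$ is the Gaussian function. By (17), this part exceeds $\Delta$ with probability $O(\kappa^{-1/2})$.

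The remaining part vanishes unless $H_2-\lambda$ exceeds $(\kappa-1/\kappa)\sqrt\lambda$ during the last $L$ time units. The entries to $H_2$ and the exits from it are each Poisson processes of rate $\lambda$. By Doob's inequality, the supremum of $|H_2-\lambda|$ over a unit interval has $L^2$ norm at most $5\sqrt\lambda$. This event thus has probability at most $25L/(\kappa-1/\kappa)^2$.

Hence $\Pr[I_H\le\Delta]\ge1/2$ for large $\kappa$ and $n$, and
$$\liminf_{n\to\infty}\ \inf_t\ \gamma p(t)\ge\tfrac12\gamma\bar\Phi(\kappa+3/\kappa)-15\kappa^6/\gamma .$$
By (17), the right side exceeds $2$ when $\kappa$ is large. ∎

## 7 Discussion on the functions $g_j$

This section is informal and is not used in the proofs. Take $\kappa=0$ and ignore the fluctuations of the $u_i$. Near equilibrium, the excess loads $\eta_i=y_i-n$ follow
$$\eta_1'=-\eta_1-\gamma\eta_2^+,\qquad \eta_2'=-\eta_2-\gamma\eta_1^+ .$$
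A queue at one station starves the other. The feedback loop closes only when both stations have queues. Otherwise the Jacobian is triangular, with both eigenvalues equal to $-1$.

The functions $g_j$ replace each indicator $\mathbf 1_{\eta_i>0}$ by its probability $\theta$. The averaged Jacobian is
$$\begin{pmatrix}-1&-\gamma\theta\\-\gamma\theta&-1\end{pmatrix},$$
which has the eigenvalue $\gamma\theta-1$. Averaging closes the loop even if the two stations are overloaded on different sample paths. This is why knowing the true distribution does not help.

As the variance grows, the mean retreats from the critical point, which might be expected to reduce $\theta$. But the retreat only keeps pace with the standard deviation. For the Gaussian density their ratio settles at $a_*$, so the growth rate is $\gamma\bar\Phi(a_*)-1$. This changes sign at $\gamma_c$. Growth stops only when the second kink, at $h_i=n$, comes within range, and that kink is at distance of order $n$.

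## 8 Conclusion

Under the Lipschitz assumptions of Proposition 1, the adjusted fluid model has error $o(n)$ up to time $c\log n$. Theorem 1 shows that this horizon cannot be improved in order, even for a network whose ordinary fluid model is globally exponentially stable and accurate forever. Theorems 3 and 4 show that neither another fixed shape nor the exact base distribution gives a general remedy for multi-class networks.

Several questions remain. We have treated only symmetric Poisson initial data, and we have not settled the case $\gamma=\gamma_c$. The values of $\kappa$ required by our proofs of Theorems 2 and 4 are very large, and we have not tried to reduce them. Closures whose shape evolves through additional moment equations, such as [10], are not covered. The network of Section 2 is a natural test for them.

## Appendix: Proofs of Lemmas 1–3

**Proof of Lemma 1.** We work on the maximal interval on which $\Sigma\succ0$. There $|\sigma-\sigma_h|\le\sqrt r$, by the triangle inequality for standard deviations. The map $\sigma\mapsto E[(\sigma\xi-\ell)^+]$ is 1-Lipschitz. So $q$ is within $\sqrt r$ of
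$$E\big[(\sigma_h\xi-\ell)^+\wedge r\big].$$
This quantity lies in $[0,r]$, and it is at most $r\Psi(0)$ when $\ell\ge0$. Note that $\Psi(0)<1$.

The lower bound on $d$ follows from $q\ge-\sqrt r$ and (8). Furthermore $-\gamma\sqrt r\le\tau\le\lambda+\gamma\sqrt r$, and $\tau\ge(1-\Psi(0))\lambda-\gamma\sqrt r$ when $m\le\lambda$. Since $m'=\tau-m$, for large $n$ we get
$$\tfrac12(1-\Psi(0))\lambda\le m\le2\lambda .$$
Hence $\det N_\pm=\tau(2\lambda-\tau)+2\lambda m\ge cn^2$ and $0<\operatorname{tr}N_\pm\le Cn$, so $N_\pm\succeq cnI$. As $A$ is bounded, variation of constants keeps $\Sigma$ in a compact subset of the positive definite cone on bounded intervals. The solution is therefore global.

Next, by Chebyshev's inequality,
$$p=\Pr[\sigma\xi>\ell]-\Pr[\sigma_h\xi>\ell+r]\ge-\Pr[(\sigma_h-\sigma)\xi>r]\ge-1/r .$$
Together with $|b_\pm|\le\sqrt{rv_\pm}$, this gives $v_+'\le-v_++2\gamma\sqrt{rv_+}+Cn$, so $v_+\le Cn$. Since $\sigma_h^2=S^2+v_+/2$, both $\sigma_h$ and $\sigma$ are within $C\sqrt n$ of $S$. The Lipschitz property then gives $|q-SQ|\le C\sqrt n$. The second estimate in (10) follows from $\ell'=-\ell+\kappa\sqrt\lambda+\gamma q$.

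For $S\ge\sqrt n$, equation (8) gives
$$S'=\frac{v_-'}{4S}=(\gamma p-1)S+O(\sqrt n).$$
The function $\Psi$ is continuous and has limits at $\pm\infty$, so $\sup_x|\Psi(\rho x)-\Psi(x)|\to0$ as $\rho\to1$. Thus $|p-P|$ is arbitrarily small once $S/\sqrt n$ is large. This proves the first estimate in (10). Finally, (11) follows from $a'=\ell'/S-aS'/S$. ∎

**Proof of Lemma 2.** Choose $a_0\in(a_*,1)$ with $\gamma\bar\Phi(a_0)>1$. As $w\to\infty$, $(P,Q)\to(\bar\Phi(a),\psi(a))$ uniformly on $[-1,\bar a]$. So there are $\alpha,w_0>0$ such that, for $w\ge w_0$,
$$\gamma P-1\ge2\alpha\ \text{ on }[-1,a_0],\qquad \gamma(Q-aP)\le-2\alpha\ \text{ on }[a_0,\bar a].$$
Put $\alpha_1=\gamma(1-R(1))\big(\bar\Phi(\bar a)-\bar\Phi(\bar a+2/\gamma)\big)>0$. Take $\delta$ with $\delta(1+\bar a)<\min(\alpha,\alpha_1,0.1)$, and let $M_0\ge\gamma$ be a corresponding constant from Lemma 1.

Since $\gamma SP\le\lambda\phi(0)<0.4\lambda$, we have $S'<0$ at $S=\lambda/2$. Hence $S\le\lambda/2$ and $w\ge2/\gamma$ at all times. Suppose now that $S\ge M_0\sqrt n$. Then $a\ge-1$ because $\ell\ge-\gamma\sqrt r$. At $a=\bar a$, (11) and (12) give $a'\le-\alpha_1+\delta(1+\bar a)<0$. So from time $t_0$ on, $a$ stays in $[-1,\bar a]$ for as long as $S\ge M_0\sqrt n$.

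Let $L=(2+\alpha)/\alpha$ and
$$V=\log S-L(a-a_0)^+,$$
so that $0\le\log S-V\le L\bar a$. If $V\le\log(r/w_0)-L\bar a$, then $w\ge w_0$. In that case $V'\ge\alpha$ for $a<a_0$, and $V'\ge-2+L\alpha=\alpha$ for $a>a_0$. The times at which $a=a_0$ are then isolated, since $a'<0$ there. Thus
$$V(t)\ge\min\big\{V(t_0)+\alpha(t-t_0),\ \log(r/w_0)-L\bar a\big\}.$$

Take $M=2e^{L\bar a}M_0$. For large $n$ the last bound keeps $S\ge e^V$ above $M_0\sqrt n$, so it holds for all $t\ge t_0$. It gives $S\ge cn$ from time $t_0+C\log n$ on.

From that time, $Q\ge\int_{\bar a}^{\bar a+2/\gamma}\bar\Phi>0$, so $q\ge cn$ by Lemma 1. By (8) and the lower bound on $d$, we have $d\ge cn$ after one more time unit and at all later times. ∎

**Proof of Lemma 3.** We verify the bounds first, on the interval where $\sigma>0$. The equation for $d$ gives $d\ge0$, so $x\ge0$ and $k\le\gamma/2$. Next $b_\pm\ge0$, and
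$$b_-'\le-(1+\gamma/2)b_-+\tfrac12,\qquad (b_--b_+)'=-(1+\gamma-k)(b_--b_+)+2kb_+ .$$
These give $b_+\le b_-\le1/(\gamma+2)$. The term $2-2(\gamma-k)b_\pm$ therefore lies in $[0,2]$, which yields the statements about $v_\pm$. In particular $\sigma^2\ge1/\gamma$. The right side of (13) is smooth near the solution and grows at most linearly, so the solution is global.

Now scale (8) as in the statement. The result differs from (13) only through the terms
$$\frac{\gamma q}\lambda,\qquad \frac d\lambda,\qquad \bar\Phi\Big(\frac{\ell+r}{\sigma_h}\Big),\qquad \frac{\sigma_h}{\sqrt\lambda}\,\psi\Big(\frac{\ell+r}{\sigma_h}\Big),$$
written in the unscaled variables. Because $r/\sqrt\lambda\to\infty$, all four tend to zero uniformly on a compact neighbourhood of the limiting trajectory over any bounded interval. Gronwall's inequality gives the convergence. ∎
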